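# Optimal primal convergence rates of dual methods without Lipschitz conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual convergence rates of dual methods depend on a Lipschitz constant of the dual function or of its gradient. With nonlinear constraints, these constants can be arbitrarily large even when the objective and the feasible set are fixed. We show that they can be dispensed with. The inequality constraints may be arbitrary convex functions, provided that they hold on a ball around a known Slater point. After $k$ minimizations of the ordinary Lagrangian, our method returns a point that satisfies these constraints exactly. Its suboptimality is $\tilde O(k^{-3})$ for a strongly convex objective, $\tilde O(k^{-1})$ for a convex objective on a bounded set, and $\tilde O(k^{-(q+1)/(q-1)})$ for an objective that is uniformly convex of degree $q$. The inequality constraints enter the bounds only through the radius of the ball and the logarithm of their number. The method may evaluate the constraint functions, but it accesses the objective only through Lagrangian minimization. All these rates are optimal up to logarithmic factors, even among randomized methods. Linear equality constraints are also covered, given a bound on their multipliers.

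**Key words.** dual decomposition, primal convergence, non-Lipschitz constraints, oracle complexity

## 1. Introduction

Dual methods replace a constrained convex program by a sequence of Lagrangian minimizations. They are attractive when these subproblems split into independent parts, as in network pricing and distributed control. Each minimization is then a round in which all subsystems re-optimize. The basic question is how many rounds are needed to obtain a good primal decision.

The known answers depend on the regularity of the dual function. If its subgradients are bounded, averaged primal iterates of the dual subgradient method reach accuracy $O(k^{-1/2})$ [2]. If its gradient is globally Lipschitz, fast gradient methods reach $O(k^{-2})$ [3]. Lu and Johansson [1] asked what remains true when nonlinear constraints make the dual gradient only locally Lipschitz. For strongly convex objectives and Lipschitz constraints, they proved that the Lagrangian minimizer converges at the rate $O(k^{-1/2})$. To improve this to $O(k^{-1})$, they imposed a uniform bound on the subgradients of the constraints.

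Such regularity constants depend on how the constraints are written. Consider minimizing $(x-1)^2/2$ subject to $e^{Mx}-1\le0$. The feasible set is $\{x\le 0\}$ for every $M>0$. However, the dual function has curvature $M^2e^{2M}$ at the origin, and the optimal multiplier is $1/M$. The constant in the usual fast dual gradient estimate is therefore of order at least $e^{2M}$, and multiplying the constraint by a scalar does not change it.

In this paper, we determine the primal convergence rate when no such constant is available. The table shows the dependence on the number $k$ of Lagrangian minimizations.

| Objective and error measure | Classical bound, Lipschitz constraints | This paper, arbitrary convex constraints |
|---|---|---|
| Convex on a bounded set, suboptimality | $O(k^{-1/2})$ | $\tilde\Theta(k^{-1})$ |
| Strongly convex, suboptimality | $O(k^{-2})$ | $\tilde\Theta(k^{-3})$ |
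| Strongly convex, distance from the Lagrangian minimizer to the optimum | $O(k^{-1})$ | $\tilde\Theta(k^{-3/2})$ |

We also treat all intermediate degrees of convexity. The lower bounds use only linear constraints. In the worst case, therefore, arbitrary convex constraints need no more Lagrangian minimizations than linear ones, up to logarithmic factors.

The proof has two main ideas. First, each constraint is represented by logarithmically many Lipschitz minorants. These are used only to choose multipliers, so the Lagrangian subproblem keeps its structure. Second, changes in the constraint values are predicted by linear regression on the primal steps. Nonlinearity spoils this prediction, but by convexity it also increases the slack that the resulting cutting planes have at an optimal multiplier. We construct a potential function in which this slack pays for the prediction error.

Section 2 states the problem and discusses earlier work. Section 3 relates primal errors to a Lipschitz model of the Lagrangian. Section 4 gives a simple $\tilde O(k^{-2})$ method and then the optimal method. Section 5 gives the lower bound, and Section 6 concludes. All proofs are collected in Section 7.

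### 1.1. Notation

We write $x^{(i)}$ for the $i$th entry of a vector and $\|\cdot\|$ for the Euclidean norm. Vector inequalities are understood entrywise. For $q=\infty$, exponents take their limiting values and $s^{1/q}=1$ for all $s\ge0$. The symbol $O(\cdot)$ hides absolute constants, and a tilde also hides logarithmic factors.

## 2. Problem formulation

The problem of interest is

$$
\begin{array}{ll}\text{minimize}&f(x)\\ \text{subject to}&g^{(i)}(x)\le0,\quad i=1,\dots,m,\\&Ax+b=0,\quad x\in X.\end{array}\tag{2.1}
$$

The set $X\subseteq\mathbb R^n$ is closed and convex. The functions $f:X\to\mathbb R$ and $g^{(i)}:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ are convex and lower semicontinuous, and each $g^{(i)}$ is finite on $X$. We take $m\ge1$ and scale the $p\ge0$ rows of $A$ to have norm at most one. Let $f^\star$ be the optimal value.

**Assumption 1.** A point $\tilde x\in X$, the value $f(\tilde x)$, and numbers $q\in[2,\infty]$, $H>0$, $0<r\le R$, $V\ge0$ are known, with the following properties.

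(a) $A\tilde x+b=0$, $g(\tilde x)<0$, and $g(x)\le0$ whenever $\|x-\tilde x\|\le r$.

(b) $f(\tilde x)-\inf_Xf\le H$.

(c) If $q=\infty$, then $X$ has diameter at most $R$. If $q<\infty$, then
$$f(x)+f(x')-2f\Big(\frac{x+x'}2\Big)\ge H\Big(\frac{\|x-x'\|}R\Big)^q\qquad\forall x,x'\in X.$$

(d) If $p=0$, then $V=0$. Otherwise $V>0$, and $f(x)+\frac V2\|Ax+b\|_\infty\ge f^\star$ for all $x\in X$ with $g(x)\le0$.

A $\theta$-strongly convex objective satisfies (c) with $q=2$ and $R=2\sqrt{H/\theta}$. The requirement $r\le R$ can always be met by shrinking the ball. Condition (d) holds if $V$ is at least twice the $\ell_1$ norm of an optimal multiplier of the equalities. The setting of [1] is recovered by working in the affine hull of $X$ and setting $g^{(i)}=+\infty$ outside $X$.

After translating $x$ and rescaling the multipliers, we may assume
$$\tilde x=0,\qquad b=0,\qquad g^{(i)}(0)=-1.$$
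Our bounds are expressed through
$$\Lambda=\frac{4H}r+2V,\qquad\chi=\frac{\Lambda R}H\ge4.$$
When $p=0$, the condition number $\chi$ is simply $4R/r$.

For $u\in D=\mathbb R^m_+\times\mathbb R^p$, let
$$\mathcal L(x,u)=f(x)+\sum_{i=1}^mu^{(i)}g^{(i)}(x)+\sum_{l=1}^pu^{(m+l)}(Ax)^{(l)},\qquad d(u)=\inf_{x\in X}\mathcal L(x,u).$$

**Lemma 2.1.** *Under Assumption 1, problem (2.1) has a solution $x^\star$, and $\mathcal L(\cdot,u)$ has a minimizer $\bar x(u)$ over $X$ for every $u\in D$. Moreover, for all $x\in X$,*
$$\|x-\bar x(u)\|\le R\Big(\frac{\mathcal L(x,u)-d(u)}H\Big)^{1/q},\qquad\|\bar x(u)\|\le R\Big(\frac{f(0)-d(u)}H\Big)^{1/q}.\tag{2.2}$$

*Proof.* See Section 7.1.

By a *dual method* we mean a method that learns about $f$ and $X$ only by choosing $u\in D$ and receiving $\bar x(u)$, $f(\bar x(u))$ and $g(\bar x(u))$. Its cost is the number of these Lagrangian minimizations. It knows $A$, may evaluate $g$, and may solve auxiliary convex problems built from this information. We treat these auxiliary problems as solved exactly. This describes a coordinator who knows the coupling constraints but not the subsystems' objectives.

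### 2.1. Comparison with related work

The analyses in [1–4] require bounded constraint values or Lipschitz constraints. Yu and Neely [4] showed that, for a strongly convex objective, Lipschitz inequality constraints already make the dual gradient globally Lipschitz. The improved primal rates in [5, 6] concern linear coupling. The adaptive methods in [7] attain $\tilde O(k^{-1/2})$ in the nonsmooth regime and $O(k^{-2})$ in the smooth regime.

Methods for resource sharing can avoid bounds on the constraint values [8], but their iteration counts grow at least linearly in $m$. The $\Omega(\epsilon^{-2})$ lower bound for Dantzig–Wolfe methods [9] is stated in terms of the range of the constraint values. It does not keep $R/r$ bounded, so it does not conflict with our results.

Our exponents coincide with those recently obtained in [10–12] for minimization over an $\ell_1$ ball, when the objective is Lipschitz or has a Hölder gradient in the Euclidean norm. These are the closest earlier rate results. Assumption 1 gives no such regularity bound for $d$, and our proof does not use their covering or convex body chasing arguments.

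Several of our ingredients have precedents.

- Renegar [13] removed Lipschitz assumptions from primal subgradient methods by searching along rays from an interior point.
- Algorithm 1 follows the game interpretation of acceleration in [14].
- The weight rule in Section 4.2 uses optimistic updates [15] and coordinatewise second-order corrections [16]. Keeping copies of each coordinate at several scales is familiar from [17].
- Learning a linear map along queried directions appears in [18], and absorbing residuals into extra coordinates appears in [19].
- Our outer loop combines level cuts and ascent steps in the manner of [20, 12].
- The lower bound adapts the chain constructions used in [21].

## 3. Primal errors in optimality and feasibility

We first describe how the primal solution is recovered. A *column* is a pair $y=(x,\phi)$ with $x\in X$ and $\phi\ge f(x)$. We write $\mathcal L(y,u)$ for $\mathcal L(x,u)$ with $f(x)$ replaced by $\phi$. Put $\bar y(u)=(\bar x(u),f(\bar x(u)))$ and $\tilde y=(0,f(0))$. For a compact convex set $\mathcal C$ of columns that contains $\tilde y$, define
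$$U(\mathcal C)=\min\{\phi+V\|Ax\|_\infty:\ (x,\phi)\in\mathcal C,\ g(x)\le0\}.\tag{3.1}$$

**Proposition 3.1.** *Let Assumption 1 hold, let $(\hat x,\hat\phi)$ solve (3.1), and let $u\in D$ satisfy $U(\mathcal C)-d(u)\le\epsilon$. Then $\hat x\in X$ and*
$$
\begin{gathered}
g(\hat x)\le0,\qquad|f(\hat x)-f^\star|\le\epsilon,\qquad V\|A\hat x\|_\infty\le2\epsilon,\\
f^\star-d(u)\le\epsilon,\qquad\|\bar x(u)-x^\star\|\le R(\epsilon/H)^{1/q}.
\end{gathered}\tag{3.2}
$$

*Proof.* See Section 7.2.

To make the gap $U(\mathcal C)-d(u)$ small, we use minorants of the constraints. For $M\ge1$, let
$$g^{(i)}_M(x)=\inf_{s\ge1}\{s\,g^{(i)}(x/s)+M(s-1)\}.$$
This is a one-dimensional convex minimization that involves $g^{(i)}$ only on the segment from the Slater point to $x$.

**Lemma 3.2.** *Let Assumption 1 hold.*

*(a) Every affine function $\ell\le g^{(i)}$ has $\ell(0)\le-1$ and $\|\nabla\ell\|\le|\ell(0)|/r$. Also, $g^{(i)}(x)\ge-1-\|x\|/r$ for all $x$.*

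*(b) The function $g_M^{(i)}$ is the supremum of the affine functions $\ell\le g^{(i)}$ with $\ell(0)\ge-M$. In particular, it is convex and $(M/r)$-Lipschitz, $g^{(i)}_M\le g^{(i)}$, and $g^{(i)}_M(0)=-1$.*

*Proof.* See Section 7.3.

We do not know which $M$ is appropriate for each constraint, so we keep a range of scales. Given a tolerance $\tau\in(0,H]$, set
$$J=\lceil\log_2(m\chi H/\tau)\rceil,\qquad\nu=2^{-J}H,\qquad N=m(J+1)+2p.$$
Note that $m\nu\chi\le\tau$. Define $h:\mathbb R^n\to\mathbb R^N$ by
$$h^{(i,j)}(x)=4H2^{-j}g^{(i)}_{2^j}(x),\qquad h^{(l,\pm)}(x)=\pm2V(Ax)^{(l)},$$
for $1\le i\le m$, $0\le j\le J$ and $1\le l\le p$. Each entry of $h$ is convex and $\Lambda$-Lipschitz, and its value at $0$ lies in $[-\Lambda R,0]$.

A weight vector $\mu\in S=\{\mu\in\mathbb R_+^N:\|\mu\|_1\le1\}$ determines a multiplier $u(\mu)\in D$ through
$$u(\mu)^{(i)}=\nu+4H\sum_{j=0}^J2^{-j}\mu^{(i,j)},\qquad u(\mu)^{(m+l)}=2V\big(\mu^{(l,+)}-\mu^{(l,-)}\big).$$
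The small constant $\nu$ takes care of all scales above $2^J$. The *model Lagrangian* is
$$\mathcal M(y,\mu)=\phi+\nu\sum_{i=1}^mg^{(i)}(x)+\mu^Th(x),\qquad y=(x,\phi).$$
The next theorem shows that the model lies below the true Lagrangian and can still nearly certify the value (3.1).

**Theorem 3.3.** *Let Assumption 1 hold.*

*(a) For every column $y$ and every $\mu\in S$,*
$$\mathcal M(y,\mu)\le\mathcal L(y,u(\mu)),\qquad d(u(\mu))\ge f(0)-3\chi^2H.$$

*(b) For every $\mathcal C$ as in (3.1), there are $\mu^\star\in S$ and an affine map $\ell\le h$ with $\Lambda$-Lipschitz entries such that*
$$\mathcal M(y,\mu^\star)-(h(x)-\ell(x))^T\mu^\star\ge U(\mathcal C)-m\nu\Big(1+\frac{\|x\|}r\Big)\qquad\forall y\in\mathcal C.\tag{3.3}$$
*If $\|x\|\le2R$, the right-hand side is at least $U(\mathcal C)-\tau$.*

*Proof.* See Section 7.4.

## 4. Primal convergence in dual methods

### 4.1. Primal convergence in a fast dual method

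We begin with a method that has explicit multiplier updates and uses one Lagrangian minimization per iteration.

**Algorithm 1.**

*Initialization:*

1. Fix $k\ge1$ and build the model with $\tau=H/k^2$. Let $\eta=1/(2\chi^2H)$, $x_0=0$ and $u_0=0$.

*Operation:* For $t=1,\dots,k$:

2. Let $\xi_t=\sum_{s=1}^{t-1}s\,h(x_s)+t\,h(x_{t-1})$ and
$$\mu_t^{(\alpha)}=\frac{\exp(\eta\xi_t^{(\alpha)})}{1+\sum_{\alpha'}\exp(\eta\xi_t^{(\alpha')})}.$$
3. Let $u_t=\frac{t-1}{t+1}u_{t-1}+\frac2{t+1}u(\mu_t)$ and $x_t=\bar x(u_t)$.

**Theorem 4.1.** *Let Assumption 1 hold with $q=2$. Let $\mathcal C$ be the segment joining $\tilde y$ to $\frac2{k(k+1)}\sum_{t=1}^kt\,\bar y(u_t)$. Then*
$$U(\mathcal C)-d(u_k)\le\frac{\chi^2H\,(4\ln(N+1)+2)}{k^2}.$$

*Proof.* See Section 7.5.

Thus the primal rate of the fast methods in [1] holds, up to a logarithm, without their Lipschitz and bounded subgradient assumptions. The recovery problem (3.1) is a line search in this case.

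### 4.2. Primal convergence in an optimal dual method

The optimal method keeps a best multiplier $\bar u$ and repeatedly proposes a multiplier $w=u(\mu)$. A search between them either improves $\bar u$ or produces a column at which both multipliers give a small Lagrangian value.

**Lemma 4.2.** *Let Assumption 1 hold. Let $\mu\in S$, $w=u(\mu)$, $\kappa\in(0,H]$ and $\bar u\in D$, with $\bar y(\bar u)$ known. With at most $2+\log_2(14\chi^2H/\kappa)$ Lagrangian minimizations, one can find either*

*(i) a multiplier $u\in D$ with $d(u)\ge d(\bar u)+\kappa/4$, or*

*(ii) a convex combination $y$ of computed columns with $\max\{\mathcal L(y,\bar u),\mathcal L(y,w)\}\le d(\bar u)+\kappa$.*

*Proof.* See Section 7.6.

We call these outcomes a *serious step* and a *null step*. By (2.2), the column of a null step lies close to $\bar x(\bar u)$. The main task is to choose $\mu$ so that there are few null steps.

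We state the rule for an abstract sequence of triples $(a_t,x_t,c_t)$, $t=0,1,\dots$. Here $a_t>0$, $x_t\in\mathbb R^n$, and $c_t$ is an affine function of $\mu$ with gradient $h_t\in\mathbb R^N$. Fix $Y\ge1$ and $0<\pi\le1/(3N)$, and put
$$\zeta=\ln(Y/\pi)\ge1,\qquad\Gamma=96\zeta,\qquad\gamma=\frac1{4\zeta},\qquad\lambda=1152\zeta^2.$$
For $t\ge1$, let
$$z_t=\Lambda a_t(x_t-x_{t-1}),\qquad E_t=a_t(h_t-h_{t-1}).$$

Let $Z$ have rows $z_1^T,z_2^T,\dots$, and let $WW^T=I+\lambda^{-1}ZZ^T$ be the Cholesky factorization, with $W$ lower triangular. Set $\beta_{ts}=W_{tt}(W^{-1})_{ts}$ for $1\le s<t$, and $\beta_{ts}=0$ otherwise. Define
$$e_t=E_t+\sum_{s=1}^{t-1}\beta_{ts}E_s,\qquad\omega_{ts}=\frac{a_{s+1}}{a_s}\beta_{t,s+1}-\beta_{ts}\quad(0\le s<t).$$
These quantities depend only on the triples up to time $t$. The vector $e_t$ is the error in predicting $E_t$ from $z_t$ by ridge regression on the earlier data. Collecting terms gives
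$$E_t=e_t+\sum_{s=0}^{t-1}\omega_{ts}\,a_sh_s.\tag{4.1}$$

We regularize both the weights $\mu^{(\alpha)}$ and the slacks $a_sc_s(\mu)$ with the function $\psi(v)=v\ln(v/\pi)+\pi$, $v\ge0$. Let $S_t=\{\mu\in S:c_s(\mu)\ge0,\ 0\le s\le t\}$, and on this set define
$$F_t(\mu)=\sum_{s=1}^ta_sc_s(\mu)-\sum_\alpha\Gamma_{t,\alpha}\,\psi(\mu^{(\alpha)})-\sum_{s=0}^t\gamma_{t,s}\,\psi(a_sc_s(\mu)),$$
where
$$\Gamma_{t,\alpha}=\Gamma+\frac4\Gamma\sum_{j=1}^t(e_j^{(\alpha)})^2,\qquad\gamma_{t,s}=\gamma+\frac4\gamma\sum_{j=s+1}^t\omega_{js}^2.$$
After $a_t$ is chosen, and before $x_t$ and $c_t$ are known, the weights are obtained from the concave maximization
$$\mu_t\in\arg\max_{\mu\in S_{t-1}}\{F_{t-1}(\mu)+a_tc_{t-1}(\mu)\}.\tag{4.2}$$

**Lemma 4.3.** *Suppose that the triples with indices $0,\dots,T$ satisfy the following.*

*(i) For $t\ge1$, we have $a_t\le2a_{t-1}$, $\|z_t\|\le1$ and $\|E_t\|_\infty\le1$. For $t\ge0$, we have $a_tc_t\le Y$ on $S$.*

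*(ii) There are $\mu^\star\in S$ and an affine map $\ell$ with $\Lambda$-Lipschitz entries such that, for $t\ge0$,*
$$\rho_t:=h_t-\ell(x_t)\ge0,\qquad c_t(\mu^\star)\ge\rho_t^T\mu^\star.$$

*Then $S_T\neq\emptyset$, and the weights (4.2) satisfy*
$$-\sum_{t=1}^Ta_tc_t(\mu_t)\le288\zeta^2+a_0c_0(\mu^\star)+2\pi NT.\tag{4.3}$$

*Proof.* See Section 7.7.

A standard regret bound would have a term of order $\sqrt T$ on the right. In (4.3), the last term can be made negligible at a logarithmic cost. This is the source of the improved exponents.

**Algorithm 2.**

*Initialization:*

1. Fix $\epsilon\in(0,H]$. Set $\bar u=0$ and $\tau=H/5$, and compute $\bar y(0)$. Throughout, $\mathcal C$ is the convex hull of $\tilde y$ and all computed columns.

*Operation:* In each phase:

2. Build the model with tolerance $\tau$, and set
$$K=\chi^{\frac q{q+1}}\Big(\frac H\tau\Big)^{\frac{q-1}{q+1}},\qquad\kappa=\frac\tau K,\qquad\delta=R\Big(\frac\kappa H\Big)^{1/q},$$
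$$a_{\min}=\frac1{4\Lambda R},\qquad a_{\max}=\frac1{4\Lambda\delta},\qquad Y=\frac{2R}\delta,\qquad\pi=\frac{\tau a_{\min}}{4N}.$$
Let $d_0=d(\bar u)$. Start a new sequence of triples with $a_0=a_{\min}$, $x_0=0$ and $c_0=\mathcal M(\tilde y,\cdot)-d_0-3\tau$. Set $t=1$.

3. While $U(\mathcal C)-d(\bar u)>4\tau$, repeat the following.
   - If the preceding iteration of this phase was a null step, let $a_t=\min\{2a_{t-1},a_{\max}\}$. Otherwise let $a_t=a_{\min}$.
   - Compute $\mu_t$ from (4.2), and apply Lemma 4.2 with $w=u(\mu_t)$.
   - After a serious step, replace $\bar u$ by the new multiplier and leave $t$ unchanged.
   - After a null step with column $y=(x,\phi)$, set $x_t=x$ and $c_t=\mathcal M(y,\cdot)-d_0-3\tau$, and increase $t$ by one.

4. If $4\tau\le\epsilon$, return $\bar u$ and the point $\hat x$ from (3.1). Otherwise replace $\tau$ by $4\tau/5$ and begin a new phase.

The following theorem is our main result.

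**Theorem 4.4.** *Under Assumption 1, Algorithm 2 returns $\hat x$ and $u=\bar u$ satisfying (3.2) after*
$$O\!\left(\chi^{\frac q{q+1}}\Big(\frac H\epsilon\Big)^{\frac{q-1}{q+1}}\log^3\frac{(m+p)\chi H}\epsilon\right)\tag{4.4}$$
*Lagrangian minimizations.*

*Proof.* See Section 7.8.

For example, let $p=0$ and let $f$ be $\theta$-strongly convex. Then $k$ minimizations give a feasible $\hat x$ and a multiplier $u$ with
$$f(\hat x)-f^\star=\tilde O\Big(\frac{H^2}{\theta r^2k^3}\Big),\qquad\|\bar x(u)-x^\star\|=\tilde O\Big(\frac H{\theta rk^{3/2}}\Big).$$
If $f$ is only convex and $X$ has diameter $R$, the suboptimality is $\tilde O(HR/(rk))$. In this case the additional evaluations of $g$ can be avoided.

**Corollary 4.5.** *Let Assumption 1 hold with $q=\infty$. The guarantee of Theorem 4.4 is attained by a method that sees $g$ only at $\tilde x$ and at the computed Lagrangian minimizers.*

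*Proof.* See Section 7.9.

## 5. Worst-case example

We now show that the powers of $\chi$ and $H/\epsilon$ in (4.4) cannot be improved.

**Theorem 5.1.** *Let $q\in[2,\infty]$, $R\ge16r>0$ and $0<\epsilon\le H/40$. Let $k$ be a positive integer with*
$$k\le\frac1{1280}\Big(\frac Rr\Big)^{\frac q{q+1}}\Big(\frac H\epsilon\Big)^{\frac{q-1}{q+1}}.\tag{5.1}$$
*There are $m\le(RH/(r\epsilon))^3$ fixed linear inequality constraints and a distribution over pairs $(f,X)$, each satisfying Assumption 1 with $p=0$, with the following property. A possibly randomized dual method that uses fewer than $k$ Lagrangian minimizations succeeds with probability at most $2/3$ at each of these tasks:*

*(a) finding a feasible $x$ with $f(x)\le f^\star+\epsilon$;*

*(b) finding a point at distance less than $\frac R8(\epsilon/H)^{1/q}$ from an optimal solution;*

*(c) finding $u\in D$ with $d(u)\ge f^\star-\epsilon$.*

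*Proof.* See Section 7.10.

In this example, $X$ is a simplex whose vertices are discovered one at a time, and most of the optimal solution's weight lies on the last vertex. Since $m$ is polynomial in $RH/(r\epsilon)$, the upper and lower bounds differ by a factor $O(\log^3(RH/(r\epsilon)))$.

## 6. Conclusions

We have determined, up to logarithmic factors, how many Lagrangian minimizations are needed to solve a convex program with many constraints and a known Slater ball. The answer depends on the degree of convexity of the objective and on a geometric condition number. It does not depend on the steepness or smoothness of the constraint functions.

The results have two limitations. Algorithm 2 solves auxiliary convex problems of growing size, and we make no claim about its practical speed. Also, for $q<\infty$ both algorithms evaluate the constraints away from the Lagrangian minimizers. We do not know whether these evaluations are necessary.

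## 7. Appendix

### 7.1. Proof of Lemma 2.1

If $q=\infty$, then $X$ is compact. If $q<\infty$, apply Assumption 1(c) with $x'=0$ and bound $f(x/2)$ below by an affine function. This shows that $f$ grows superlinearly. Since each $g^{(i)}$ has an affine minorant, the required minimizers exist.

The bounds (2.2) are immediate for $q=\infty$. For $q<\infty$, optimality of $\bar x=\bar x(u)$ and convexity of $g$ give
$$\mathcal L(x,u)-d(u)\ge\mathcal L(x,u)+\mathcal L(\bar x,u)-2\mathcal L\Big(\frac{x+\bar x}2,u\Big)\ge H\Big(\frac{\|x-\bar x\|}R\Big)^q.$$
The second bound follows by taking $x=0$, since $\mathcal L(0,u)\le f(0)$. ∎

### 7.2. Proof of Proposition 3.1

By Assumption 1(d) and weak duality,
$$f^\star+\tfrac V2\|A\hat x\|_\infty\le f(\hat x)+V\|A\hat x\|_\infty\le U(\mathcal C)\le d(u)+\epsilon\le f^\star+\epsilon.$$
This gives the bounds on $A\hat x$, $f(\hat x)$ and $d(u)$. The distance bound follows from (2.2) and $\mathcal L(x^\star,u)\le f^\star$. ∎

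### 7.3. Proof of Lemma 3.2

We omit the index $i$.

(a) If $\ell\le g$, then $\ell(0)\le-1$. Since $\ell\le0$ on the Slater ball, $\ell(0)+r\|\nabla\ell\|\le0$. The origin is interior to the domain of $g$, so some affine minorant has $\ell(0)=-1$. It gives the lower bound on $g$.

(b) If $\ell\le g$ and $\ell(0)\ge-M$, then for $s\ge1$,
$$s\,g(x/s)+M(s-1)\ge\ell(x)+(s-1)(\ell(0)+M)\ge\ell(x).$$
Thus $g_M\ge\ell$. Taking $s=1$ gives $g_M\le g$, and taking $s$ large shows that $g_M$ is finite everywhere. It is convex because the perspective $s\,g(x/s)$ is jointly convex.

Fix $x$, and let $\ell$ be an affine minorant of $g_M$ that is exact at $x$. Then $\ell\le g$. Replacing $s$ by $2s$ in the definition gives $g_M(2x)\le2g_M(x)+M$. Hence
$$2g_M(x)-\ell(0)=\ell(2x)\le2g_M(x)+M,$$
so $\ell(0)\ge-M$. This proves the supremum formula. The remaining claims follow from (a). ∎

### 7.4. Proof of Theorem 3.3

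(a) The first inequality follows from $g_M^{(i)}\le g^{(i)}$. Combining it with Lemma 3.2(a), $m\nu\le H$ and $r\le R$ gives
$$\mathcal L(x,u(\mu))\ge f(x)-2\Lambda(R+\|x\|).$$
Let $s=(f(x)-d(0))/H\ge0$. By (2.2) with $u=0$, we have $\|x\|\le R+Rs^{1/q}\le R(2+\sqrt s)$. Therefore
$$\mathcal L(x,u(\mu))-f(0)\ge H\big(s-1-2\chi(3+\sqrt s)\big)\ge-H(1+6\chi+\chi^2)\ge-3\chi^2H.$$

(b) Write $U=U(\mathcal C)$. The column $\tilde y$ is strictly feasible in (3.1). Hence there are $u_i\ge0$ such that a solution $\hat y$ of (3.1) minimizes
$$\phi+V\|Ax\|_\infty+\sum_iu_ig^{(i)}(x)$$
over $\mathcal C$, with value $U$. All these summands are continuous at $\tilde y\in\mathcal C$, so the subdifferential sum rule [22, Theorem 23.8] applies at $\hat y$. It provides a vector $v$ with $\|v\|_1\le V$ and affine functions $\ell_i\le g^{(i)}$ such that
$$\phi+v^TAx+\sum_iu_i\ell_i(x)\ge U\qquad\forall(x,\phi)\in\mathcal C.\tag{7.1}$$
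When $u_i=0$, we take any affine minorant as $\ell_i$.

Put $b_i=-\ell_i(0)\ge1$. Evaluating (7.1) at $\tilde y$ and using $U\ge\inf_Xf$ gives
$$\sum_iu_ib_i\le H.$$

If $b_i\le2^J$, let $j=\lceil\log_2b_i\rceil$ and set
$$\mu^{\star(i,j)}=\frac{2^ju_i}{4H},\qquad\ell^{(i,j)}=4H2^{-j}\ell_i.$$
By Lemma 3.2(b), $\ell^{(i,j)}\le h^{(i,j)}$. These weights sum to at most $1/2$. For the equalities, set $\mu^{\star(l,\pm)}=\max\{\pm v^{(l)},0\}/(2V)$ and $\ell^{(l,\pm)}=h^{(l,\pm)}$. These weights also sum to at most $1/2$. Give every other index weight zero and any affine minorant of the corresponding entry of $h$. Then $\mu^\star\in S$. Each entry of $\ell$ is $\Lambda$-Lipschitz, because it is a global affine minorant of a $\Lambda$-Lipschitz function.

For every $i$, Lemma 3.2(a) gives $\nu g^{(i)}(x)\ge-\nu(1+\|x\|/r)$. If $b_i>2^J$, then $u_i\le\nu$, and we use instead
$$\nu g^{(i)}(x)\ge u_i\ell_i(x)+(\nu-u_i)g^{(i)}(x)\ge u_i\ell_i(x)-\nu(1+\|x\|/r).$$
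Summing over $i$ and using (7.1) proves (3.3). The last claim follows from $1+2R/r\le\chi$. ∎

### 7.5. Proof of Theorem 4.1

Let $s_t=t(t+1)/2$ and $y_t=\bar y(u_t)$. The Lagrangian is affine in the multiplier, so (2.2) and Theorem 3.3(a) give
$$s_td(u_t)\ge s_{t-1}d(u_{t-1})+\frac{Hs_{t-1}}{R^2}\|x_t-x_{t-1}\|^2+t\,\mathcal M(y_t,\mu_t).\tag{7.2}$$

Let $\Phi(\xi)=\eta^{-1}\ln(1+\sum_\alpha e^{\eta\xi^{(\alpha)}})$. This function is convex, $\nabla\Phi(\xi_t)=\mu_t$, and $v^T\nabla^2\Phi\,v\le\eta\|v\|_\infty^2$. With $\Sigma_t=\sum_{s=1}^ts\,h(x_s)$, it follows that
$$\Phi(\xi_t)\le\Phi(\Sigma_{t-1})+t\mu_t^Th(x_{t-1}),$$
$$\Phi(\Sigma_t)\le\Phi(\xi_t)+t\mu_t^T(h(x_t)-h(x_{t-1}))+\frac{Ht^2}{4R^2}\|x_t-x_{t-1}\|^2.$$
Sum these inequalities over $t$, and note that $\Phi(\Sigma_k)\ge\mu^T\Sigma_k$ for every $\mu\in S$. Since $t^2/4\le s_{t-1}$ for $t\ge2$, combining the result with (7.2) yields
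$$\sum_{t=1}^kt\,\mathcal M(y_t,\mu)\le s_kd(u_k)+2\chi^2H\ln(N+1)+\frac{H\|x_1\|^2}{4R^2}.$$

Concavity of $d$, Theorem 3.3(a) and (2.2) imply $\|x_t\|\le\sqrt3\chi R$ for all $t$. Now apply (3.3) at the averaged column. Its error term is at most $m\nu\chi^2\le\chi\tau$. Since $\mathcal M$ is convex in $y$,
$$U(\mathcal C)-d(u_k)\le\frac{\chi^2H(2\ln(N+1)+3/4)}{s_k}+\frac{\chi H}{k^2}.$$
The claim follows from $s_k\ge k^2/2$ and $\chi\ge4$. ∎

### 7.6. Proof of Lemma 4.2

For $\sigma\in[0,1/2]$, let $u_\sigma=(1-\sigma)\bar u+\sigma w$ and
$$P_\sigma=\mathcal L(\bar y(u_\sigma),\bar u)-d(\bar u),\qquad Q_\sigma=\mathcal L(\bar y(u_\sigma),w)-d(\bar u).$$
Then $P_\sigma\ge0=P_0$. Theorem 3.3(a) and $d(\bar u)\le f(0)$ give $Q_\sigma\ge-3\chi^2H$. We stop as soon as a tested multiplier satisfies (i). We may therefore assume that all tested values of $\sigma$, including $0$, satisfy
$$(1-\sigma)P_\sigma+\sigma Q_\sigma=d(u_\sigma)-d(\bar u)<\kappa/4.\tag{7.3}$$

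Test $\sigma=1/2$ first. If $P_{1/2}\le\kappa$, then (7.3) shows that its column satisfies (ii). Otherwise bisect $[0,1/2]$, maintaining endpoints $\sigma_-<\sigma_+$ whose values satisfy $P_-\le\kappa<P_+$. Stop when $\sigma_+-\sigma_-\le\kappa/(28\chi^2H)$. This uses at most the stated number of minimizations.

By (7.3),
$$P_+-Q_+\le\frac{\kappa/4+3\chi^2H}{1-\sigma_+}\le7\chi^2H.$$
Consequently both endpoints satisfy $(1-\sigma_-)P_\pm+\sigma_-Q_\pm<\kappa/2$. Take the convex combination $(P,Q)$ of the two pairs for which $P=\kappa$. Since $\sigma_-\le1/2$, we get $\sigma_-Q<0$, and so $Q<0$. By convexity of the Lagrangian, the same combination of the two columns satisfies (ii). ∎

### 7.7. Proof of Lemma 4.3

By (ii), $\mu^\star\in S_T$. The case $T=0$ is trivial, so let $T\ge1$. Put $\Sigma=\sum_{t=0}^Ta_tc_t(\mu^\star)$.

*Step 1: the regression coefficients are small.* The matrix $W^{-1}[\lambda^{-1/2}Z,\ I]$ has orthonormal rows. In particular, the columns of $W^{-1}$ have norm at most one, which gives $W_{tt}\ge1$. Since $\sum_{s\le t}W_{ts}^2\le1+1/\lambda$, we obtain
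$$W_{tt}^2\le2,\qquad\sum_{s<t}W_{ts}^2\le\frac1\lambda,\qquad\sum_t\beta_{ts}^2\le2(1-W_{ss}^{-2})\le\frac2\lambda.$$
The triangle inequality and $a_{s+1}\le2a_s$ give $\sum_t\omega_{ts}^2\le18/\lambda=\gamma^2/4$. Hence
$$|\omega_{ts}|\le\gamma_{t-1,s}/2,\qquad\gamma_{T,s}\le2\gamma.\tag{7.4}$$

*Step 2: the prediction errors are controlled by the slack.* Fix $\alpha$. Let $E\in\mathbb R^T$ have entries $E_t^{(\alpha)}$, and let $B_{t,\alpha}=\sum_{s=1}^t(e_s^{(\alpha)})^2$. By definition, $e_t^{(\alpha)}=W_{tt}(W^{-1}E)_t$. Therefore
$$E_t^{(\alpha)}=e_t^{(\alpha)}+\sum_{s<t}W_{ts}\,e_s^{(\alpha)}/W_{ss}.$$
The Cauchy–Schwarz inequality now gives
$$|e_t^{(\alpha)}|\le1+\sqrt{B_{t-1,\alpha}/\lambda}\le\frac\Gamma2+\frac{2B_{t-1,\alpha}}\Gamma=\frac{\Gamma_{t-1,\alpha}}2.\tag{7.5}$$

For any decomposition $E=Zv+\xi$, the orthonormality in Step 1 implies
$$B_{T,\alpha}\le2\|W^{-1}E\|^2\le2\lambda\|v\|^2+2\|\xi\|^2.$$
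The choice $v=0$ shows that $B_{T,\alpha}\le2T$. Next choose $v=\nabla\ell^{(\alpha)}/\Lambda$. Then $\|v\|\le1$, $\xi_t=a_t(\rho_t^{(\alpha)}-\rho_{t-1}^{(\alpha)})$, and $|\xi_t|\le2$ by (i). Because the $\rho_t$ are nonnegative,
$$\xi_t^2\le2|\xi_t|\le2a_t\rho_t^{(\alpha)}+4a_{t-1}\rho_{t-1}^{(\alpha)}.$$
Thus $B_{T,\alpha}\le2\lambda+12\sum_{t=0}^Ta_t\rho_t^{(\alpha)}$. Weighting by $\mu^\star$ and using (ii), we find
$$\sum_\alpha\mu^{\star(\alpha)}\Gamma_{T,\alpha}\le\Gamma+\frac4\Gamma(2\lambda+12\Sigma)=192\zeta+\frac\Sigma{2\zeta}.\tag{7.6}$$

*Step 3: a scalar inequality.* For $v,v'\ge0$, let $\mathcal J(v,v')=\psi(v)+\psi(v')-2\psi(\frac{v+v'}2)$. We claim that, if $G>0$ and $|b|\le G/2$, then
$$b(v-v')\le G\,\mathcal J(v,v')+\frac{4b^2}G\psi(v).\tag{7.7}$$
We may assume $v+v'>0$. Put $\Theta=(v-v')^2/(v+v')$. The inequality $(1+s)\ln(1+s)+(1-s)\ln(1-s)\ge s^2$ on $[-1,1]$ gives $\mathcal J\ge\Theta/2$. Also,
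$$v+v'\le2v+|v-v'|\le2v+(\Theta+v+v')/2,$$
so $v+v'\le4v+\Theta$. Hence
$$b(v-v')\le\frac{G\Theta}4+\frac{b^2(v+v')}G\le\frac{G\Theta}2+\frac{4b^2v}G.$$
Since $\psi(v)\ge v$, this proves (7.7).

*Step 4: the potential inequality.* Fix $t\ge1$ and $\mu\in S_t$, and let $\Phi=F_{t-1}+a_tc_{t-1}$. The function $\Phi$ is affine except for a sum $-\sum_jG_j\psi(v_j(\cdot))$. We attach a number $b_j$ to each term of this sum, so that the triples $(v_j,G_j,b_j)$ are
$$\big(\mu^{(\alpha)},\ \Gamma_{t-1,\alpha},\ e_t^{(\alpha)}\big)\quad\text{for all }\alpha,\qquad\big(a_sc_s,\ \gamma_{t-1,s},\ \omega_{ts}\big)\quad\text{for }0\le s<t.$$
By (7.4) and (7.5), $|b_j|\le G_j/2$.

The point $\mu_t$ maximizes $\Phi$ over the convex set $S_{t-1}$. Comparing it with the midpoint of $\mu$ and $\mu_t$ gives
$$\Phi(\mu)\le\Phi(\mu_t)-\sum_jG_j\mathcal J(v_j(\mu),v_j(\mu_t)).$$
By (4.1),
$$a_t(c_t-c_{t-1})(\mu)=a_t(c_t-c_{t-1})(\mu_t)+\sum_jb_j\big(v_j(\mu)-v_j(\mu_t)\big).$$
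In passing from $F_{t-1}$ to $F_t$, each $G_j$ grows by at least $4b_j^2/G_j$, and one further nonnegative term is subtracted. Thus
$$F_t(\mu)\le\Phi(\mu)+a_t(c_t-c_{t-1})(\mu)-\sum_j\frac{4b_j^2}{G_j}\psi(v_j(\mu)).$$
These three relations and (7.7) give $F_t(\mu)\le F_{t-1}(\mu_t)+a_tc_t(\mu_t)$. Since $F_0\le0$, induction yields
$$F_T(\mu^\star)\le\sum_{t=1}^Ta_tc_t(\mu_t).\tag{7.8}$$

*Step 5: evaluation at $\mu^\star$.* On $[0,Y]$ we have $\psi(v)\le\zeta v+\pi$. We also have $\Gamma_{T,\alpha}\le96\zeta+T$, because $B_{T,\alpha}\le 2T$. By (7.4) and (7.6), the terms subtracted in $F_T(\mu^\star)$ sum to at most
$$\zeta\Big(192\zeta+\frac\Sigma{2\zeta}+2\gamma\Sigma\Big)+\pi\big(N(96\zeta+T)+2\gamma(T+1)\big)\le288\zeta^2+\Sigma+2\pi NT.$$
The linear part of $F_T(\mu^\star)$ equals $\Sigma-a_0c_0(\mu^\star)$. The two occurrences of $\Sigma$ cancel, and (7.8) gives (4.3). ∎

### 7.8. Proof of Theorem 4.4

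Initially $U(\mathcal C)-d(0)\le H$. The value $U(\mathcal C)$ never increases and $d(\bar u)$ never decreases. Hence every phase starts with a gap of at most $5\tau$. The parameters of a phase satisfy
$$1\le K\le\chi H/\tau,\qquad\kappa\le\tau,\qquad\delta\le R,\qquad\Lambda\delta=K\tau.$$

Consider any moment at which the test in Step 3 succeeds. Then
$$d(\bar u)<d_0+\tau,\qquad U(\mathcal C)>d_0+4\tau.\tag{7.9}$$
In particular, fewer than $4K$ serious steps have occurred in this phase. Let $T$ be the number of null steps so far. For $1\le t\le T$, Lemma 4.2(ii), Theorem 3.3(a) and (7.9) give
$$c_t(\mu_t)\le-\tau.\tag{7.10}$$

We check hypothesis (i) of Lemma 4.3. By (2.2), $x_t$ lies within $\delta$ of $\bar x(\bar u)$, where $\bar u$ is the multiplier at that step. Moreover, $\|\bar x(\bar u)\|\le R$ because $d(\bar u)\ge d(0)$. Thus $\|x_t\|\le2R$. If the step directly follows a null step, then $\bar u$ has not changed and $\|x_t-x_{t-1}\|\le2\delta$. Otherwise $a_t=a_{\min}$ and $\|x_t-x_{t-1}\|\le4R$. In both cases $\|z_t\|\le1$, and so $\|E_t\|_\infty\le1$.

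The inequality $a_t\le2a_{t-1}$ holds by construction. For $t\ge1$, (7.10) and $\|h(x_t)\|_\infty\le3\Lambda R$ give $c_t\le6\Lambda R$ on $S$, so $a_tc_t\le Y$. Finally, $c_0\le H$ on $S$, so $a_0c_0\le1\le Y$.

Hypothesis (ii) follows from Theorem 3.3(b) and (7.9), since all the columns involved lie in the current set $\mathcal C$. Lemma 4.3 therefore shows that the next weights are well defined. Together with (7.10), it also gives
$$\tau\sum_{t=1}^Ta_t\le288\zeta^2+1+\frac{\tau a_{\min}T}2.$$
As $a_t\ge a_{\min}$, we conclude that $\sum_ta_t\le578\zeta^2/\tau$.

It follows that at most $2312K\zeta^2$ null steps have $a_t=a_{\max}$. There are at most $4K+1$ runs of consecutive null steps, and each run has at most $\lceil\log_2(R/\delta)\rceil=O(\zeta)$ steps with $a_t<a_{\max}$. The phase therefore ends after $O(K\zeta^2)$ iterations.

In every phase $\tau\ge\epsilon/5$. Thus both $\zeta$ and the cost of Lemma 4.2 are $O(\log((m+p)\chi H/\epsilon))$. The number $K$ grows by a factor of at least $(5/4)^{1/3}$ per phase, so the sum over phases is bounded by (4.4). At termination, Proposition 3.1 gives (3.2). ∎

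### 7.9. Proof of Corollary 4.5

We make three changes to Algorithm 2.

1. Use $h^{(i,j)}(x)=\min\{4H2^{-j}g^{(i)}(x),\Lambda R\}$.
2. Replace the search of Lemma 4.2 by one minimization at $w$. Take a serious step to $w$ if $d(w)\ge d(\bar u)+\kappa/4$. Otherwise take a null step with $y=\bar y(w)$.
3. In (3.1), replace $g^{(i)}$ by the largest closed convex function $\hat g^{(i)}$ that is nonpositive on the Slater ball and is at most $g^{(i)}$ at $0$ and at the computed minimizers.

We have $\hat g\ge g$, with equality at the observed points. Hence Proposition 3.1 remains valid. As data accumulate, $\hat g$ decreases, so $U(\mathcal C)$ still never increases. The inequality $\mathcal M(y,\mu)\le\mathcal L(y,u(\mu))$ also persists, and with it (7.10).

Now $\delta=R$ and $a_t=1/(4\Lambda R)$ for all $t$. By Lemma 3.2(a), the entries of $h$ lie in $[-2\Lambda R,\Lambda R]$ on $X$. Since $X$ has diameter at most $R$, hypothesis (i) of Lemma 4.3 holds.

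The function $\hat g$ is finite at the points of $\mathcal C$, so the proof of Theorem 3.3(b) applies to it. The resulting $\ell^{(i,j)}$ is at most $4H2^{-j}g^{(i)}$ at the observed points. It is also at most $\Lambda R$ on $X$, since it is $\Lambda$-Lipschitz and negative at $0$. All the $x_t$ are observed points, so hypothesis (ii) holds. The count in Section 7.8 is unchanged. ∎

### 7.10. Proof of Theorem 5.1

*The instances.* Set
$$\kappa=\frac\epsilon k,\qquad\delta=\frac R{16}\Big(\frac\kappa H\Big)^{1/q},\qquad\rho=\frac R4\Big(\frac\epsilon H\Big)^{1/q},\qquad m=k+\Big\lceil\frac{6kH\delta}{r\kappa}\Big\rceil.$$
The stated bound on $m$ follows from $k\le RH/(1280r\epsilon)$. Write $x=(s,z,v)\in\mathbb R\times\mathbb R^m\times\mathbb R$, and let $g^{(i)}(x)=s+z^{(i)}$. We do not apply the normalization of Section 2 here.

Draw a sequence of distinct indices $i_1,\dots,i_k$ uniformly from $\{1,\dots,m\}$, and an independent uniform sign $\sigma$. With $\mathbf e_i$ denoting the $i$th unit vector, let $X$ be the convex hull of the linearly independent points
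$$x_0=(-2r,0,0),\qquad x_j=(0,\delta\mathbf e_{i_j},0)\quad(1\le j\le k),\qquad x_{k+1}=(0,0,\sigma\rho).$$
In barycentric coordinates $x=\sum_j\mu_jx_j$, define
$$f(x)=\frac H2\mu_0+\kappa\sum_{j=1}^kj\mu_j+3\epsilon\mu_{k+1}+\Omega(x).$$
Here $\Omega=0$ if $q=\infty$. Otherwise
$$\Omega(x)=H\Big(\frac4R\Big)^q\big(|s|^q+\|z\|^q+|v|^q\big)=H\Big(\frac{8r}R\Big)^q\mu_0^q+\frac\kappa{4^q}\Big(\sum_{j=1}^k\mu_j^2\Big)^{q/2}+\epsilon\mu_{k+1}^q.$$

Assumption 1(a) and (b) hold with $\tilde x=x_0$, since $\|\nabla g^{(i)}\|=\sqrt2$, $f\ge0$ and $f(x_0)\le H$. The diameter of $X$ is at most $R$. For $q<\infty$, Assumption 1(c) follows from Clarkson's inequality
$$\|a\|^q+\|a'\|^q-2\Big\|\frac{a+a'}2\Big\|^q\ge2\Big\|\frac{a-a'}2\Big\|^q,$$
because one of the three blocks of $x-x'$ has norm at least $\|x-x'\|/2$. For $q=\infty$, let the oracle return the optimal vertex of smallest index.

*Good primal points reveal $\sigma$.* A feasible point has $\delta\mu_j\le2r\mu_0$ for $1\le j\le k$. Hence $1-\mu_{k+1}\le(1+2rk/\delta)\mu_0$. Condition (5.1) gives $2rk/\delta\le H/(40\epsilon)$, and we have $1\le H/(40\epsilon)$. Every feasible point therefore satisfies
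$$f(x)\ge10\epsilon(1-\mu_{k+1})+3\epsilon\mu_{k+1}.$$
The vertex $x_{k+1}$ is feasible, so $3\epsilon\le f^\star\le4\epsilon$. A feasible point with $f(x)\le f^\star+\epsilon$ must have $\mu_{k+1}\ge1/2$, that is, $\sigma v\ge\rho/2$. Thus success in (a) or (b) requires an output whose last coordinate has sign $\sigma$.

*Most queries reveal at most one vertex.* Call $u$ *$j$-blind* if $\|u\|_1>H/(2r)$ or $\delta u^{(i_j)}\le\kappa/2$. We claim that every Lagrangian minimizer for a $j$-blind multiplier lies in $X_j=\operatorname{conv}\{x_0,\dots,x_j\}$. We have
$$\mathcal L(x,u)=f(x)-2r\|u\|_1\mu_0+\delta\sum_{l=1}^ku^{(i_l)}\mu_l.$$
In the first case, the partial derivative in $\mu_0$ is at most $H-2r\|u\|_1<0$, and all the others are nonnegative. The minimizer is then $x_0$. In the second case, the partial derivative in $\mu_j$ is at most $j\kappa+\kappa/8+\kappa/2$, and those in all later coordinates are at least $(j+1)\kappa$. The later coordinates must then vanish. This proves the claim.

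Evaluating the Lagrangian at $x_0$ or $x_k$ also shows that a $k$-blind multiplier has $d(u)<2\epsilon\le f^\star-\epsilon$.

*The probability bound.* Fix the random seed of the method, and assume without loss of generality that it makes exactly $k-1$ queries. In task (c), regard its output as query number $k$. Run the method against a modified oracle that answers query $j$ by minimizing over $X_j$.

In this run, query $j$ depends only on $i_1,\dots,i_{j-1}$. A multiplier with $\|u\|_1\le H/(2r)$ has at most $H\delta/(r\kappa)$ entries larger than $\kappa/(2\delta)$. Hence query $j$ fails to be $j$-blind with probability at most
$$\frac{H\delta}{r\kappa(m-k)}\le\frac1{6k}.$$
With probability at least $5/6$, query $j$ is $j$-blind for every $j$. In that event the modified run coincides with the true run, and task (c) fails. The output of the modified run is independent of $\sigma$. Tasks (a) and (b) therefore succeed with probability at most $1/2+1/6=2/3$. ∎
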